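# Confidence Leaks: A Sharp Maximum Principle at Infinity for ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU classifiers are said to fail at out-of-distribution (OOD) detection because they carry the confidence they have on the data into unseen regions. Existing theorems show that confidence converges far from the data when the weights are generic. They do not relate the limit to the confidence on the data, and they leave open how far well-chosen weights can keep the two apart.

We ask how much confidence must reach infinity, whatever the weights. For one hidden layer of $N$ neurons on $\mathbb R^D$, $D\ge2$, we prove that the log-odds at any input are at most
$$\max\Big\{1,\ \frac{N}{2(D-1)},\ \frac{2N}{3(D-1)}-1\Big\}$$
times their largest limit along a ray. Each of the three terms is attained. The same formula holds with $s$ in place of $D$ when only $s\ge2$ features are scaled, while no bound holds for $s=1$. We also prove bounds for ensembles of any depth whose first layers are narrower than the input, and determine which architectures with two hidden layers can avoid the effect altogether.

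## 1 Introduction

A classifier used in a high-stakes setting should be confident on familiar inputs and undecided on unfamiliar ones. Suppose that a few laboratory values in a patient's record are entered in the wrong unit and become a thousand times too large. We would like the predicted distribution to be nearly uniform, so that the record is flagged.

Ulmer and Cinà (2021) model such an error by sending one feature to infinity. They prove that four common uncertainty metrics converge, for single ReLU networks and for ensembles, provided that the Jacobians on the last polytope of the path have no zero entries. They interpret this as confidence being generalized from seen to unseen data.

That interpretation suggests an inequality which their theorem does not contain. Convergence alone is harmless, since the limit could be the uniform distribution. Moreover, anyone who designs a single network to be undecided far away has to choose weights outside the generic case. This leads to our question: **if a classifier is confident somewhere, how confident must it be at infinity?** Our contributions are the following.

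1. For one hidden layer, a fraction of order $\min\{1,s/N\}$ of the log-odds survives the scaling of $s\ge2$ features, with no assumption on the weights (Theorem 1). The constant is sharp, and the extremal networks change type at $N=2(s-1)$ and $N=6(s-1)$ (Proposition 3). GELU networks have a different sharp constant (Proposition 2).
2. Consider ensembles of $K$ networks of any depth with $n<D$ neurons in the first layer. A fraction of at least $1/(2^K-1)$ of their deviation from the uniform prediction survives. For almost all first layers with $n\le D/2$, the fraction is at least of order $\min\{1,D/(Kn)\}$ (Theorem 2). Neither bound can be improved in general (Proposition 4).
3. A network with two hidden layers can be uniform along every ray, without being uniform everywhere, exactly when its first layer has more than $D$ neurons, or has $D$ neurons and is followed by at least $2^D$ (Proposition 5).

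These results give the exact cost of suppressing far-away confidence. For example, take a binary classifier with 100 features and one hidden layer. To reach 99% confidence at one input and tend to at most 55% along every ray, it needs 3549 neurons, and 3549 suffice.

## 2 Related Work

Hein et al. (2019) show that, under a non-degeneracy condition, a ReLU classifier becomes fully confident when its input is scaled. Ulmer and Cinà (2021) treat single features, ensembles and further metrics. Remedies with guarantees add a density model (Meinke and Hein, 2020), average over a Gaussian posterior (Kristiadi et al., 2020), or add infinitely many features (Kristiadi et al., 2021). We ask what the weights of an unmodified finite model can achieve.

The closest results come from approximation theory. A non-zero network with one hidden layer on $\mathbb R^D$, $D\ge2$, is not integrable (Lu, 2021; Wang and Qu, 2022) and does not vanish at infinity (van Nuland, 2024). These statements are qualitative. The finite differences used to prove them give a constant that is exponential in the number of neurons, and we borrow that argument for Lemma 4. Van Nuland also shows that such networks approximate every continuous function that vanishes at infinity. Averaging ridge-shaped bumps over many directions, as he does, is the idea behind one of our two extremal families. The other adapts Gale's (1956) evenly distributed points, in the moment-curve form presented by Matoušek (2003). To our knowledge, neither the linear bound of Theorem 1 nor its dependence on the dimension was known.

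Networks in which every layer has at most $D$ neurons have unbounded level sets and decision regions (Hanin and Sellke, 2017; Johnson, 2019; Beise et al., 2021). Our results restrict either the depth or the first layer, but never the width of all layers.

## 3 Preliminaries

### 3.1 Notation

We write $\phi(t)=\max\{t,0\}$, $\odot$ for the entrywise product, and $\|F\|_\infty=\sup_{\mathbf x}|F(\mathbf x)|$. A ReLU classifier consists of a network $f:\mathbb R^D\to\mathbb R^C$, made of affine maps interleaved with $\phi$, and its softmax output $p(\mathbf x)$. A network is *shallow* if it has one hidden layer. The weights are arbitrary real numbers, and $D,C\ge2$.

### 3.2 Out-of-Distribution Data

We produce OOD samples by scaling features. For a point $\mathbf x'$ and rates $\mathbf a\ge\mathbf 0$, consider
$$\mathbf x'\odot(\mathbf 1+t\mathbf a)=\mathbf x'+t\,(\mathbf x'\odot\mathbf a),\qquad t\to\infty .$$
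An *$s$-ray* is a ray $\mathbf z+t\mathbf u$ whose direction $\mathbf u\ne\mathbf 0$ has at most $s$ non-zero entries. Scaling up to $s$ non-zero features gives an $s$-ray. Conversely, every $s$-ray is eventually such a scaling: far enough along it, the point $\mathbf x'$ has the signs of $\mathbf u$ on the support of $\mathbf u$, and we can take $a_d=u_d/x'_d$ there. Ulmer and Cinà study the case $s=1$.

A ReLU network is affine on each of finitely many convex polytopes, and a ray meets each of them in an interval. The logits are therefore eventually affine in $t$, so all limits below exist in $[0,\infty]$.

### 3.3 Uncertainty Metrics

For a single classifier we measure confidence by the largest log-odds between two classes,
$$\Lambda(\mathbf x)=\max_{c,c'}\log\frac{p(\mathbf x)_c}{p(\mathbf x)_{c'}}=\max_{c,c'}\big(f(\mathbf x)_c-f(\mathbf x)_{c'}\big).$$
It vanishes exactly at the uniform prediction. The maximum probability is at least $1/(C-1+e^{-\Lambda})$, with equality for $C=2$.

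For an ensemble with mean prediction $\bar p=\frac1K\sum_kp^{(k)}$ we use
$$\Delta(\mathbf x)=\max_c\big|\bar p(\mathbf x)_c-1/C\big| .$$
A lower bound on $\Delta$ limits all four metrics of Ulmer and Cinà. The maximum probability is at least $1/C+\Delta/(C-1)$. The predictive entropy, and hence the mutual information, is at most $\log C-2\Delta^2$ by Pinsker's inequality. The class variance is at most $\frac1C\sum_c\bar p_c(1-\bar p_c)\le(1-1/C-\Delta^2)/C$.

### 3.4 Additional Definitions

**Definition 1.** The *far-away level* of a function $F$ is
$$L_s(F)=\sup_{s\text{-rays}}\ \lim_{t\to\infty}|F(\mathbf z+t\mathbf u)| .$$

We say that a class of models *leaks* if its confidence $F$ satisfies $\|F\|_\infty\le A\,L_s(F)$, with $A$ independent of the weights. The constant in our main result is
$$M(N,r)=\max\Big\{1,\ \frac N{2r},\ \frac{2N}{3r}-1\Big\}.$$
The three terms are largest for $N\le2r$, for $2r\le N\le6r$ and for $N\ge6r$, respectively.

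## 4 Leakage of Predictions on OOD

In this section we bound the confidence of a shallow network by its limits. We first describe the networks whose limits are finite (Lemma 1), then express certain partial sums through these limits (Lemma 2), and finally choose the partial sums greedily (Proposition 1). Until Theorem 1, $f:\mathbb R^s\to\mathbb R$ is a shallow ReLU network with at most $N$ neurons, $s\ge2$, and $\varepsilon=L_s(f)$ is finite.

**Lemma 1.** *We can write*
$$f(\mathbf x)=c+\sum_{j=1}^m g_j(\mathbf w_j\cdot\mathbf x),$$
*where the $\mathbf w_j$ are pairwise non-parallel unit vectors and the $g_j$ are continuous and piecewise linear. Each $g_j$ is constant near $+\infty$ and near $-\infty$, with $g_j(-\infty)=-g_j(+\infty)$. It has $n_j\ge2$ breakpoints and is monotone if $n_j=2$. Moreover, $\sum_jn_j\le N$.*

*Proof.* Using $\phi(t)=(t+|t|)/2$ and grouping parallel neurons, we obtain
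$$f(\mathbf x)=c+\mathbf v\cdot\mathbf x+\sum_jg_j(\mathbf w_j\cdot\mathbf x),\qquad g_j(t)=\sum_{i=1}^{n_j}a_{ji}\,|t-b_{ji}| .$$
Here $a_{ji}\neq0$, the $b_{ji}$ are distinct for each $j$, and $\sum_jn_j\le N$. Let $A_j=\sum_ia_{ji}$. The eventual slope of $f$ in direction $\mathbf u$ is $\mathbf v\cdot\mathbf u+\sum_jA_j|\mathbf w_j\cdot\mathbf u|$, and it vanishes for all $\mathbf u$ because $\varepsilon<\infty$.

The odd part of this identity gives $\mathbf v=\mathbf 0$. At a point $\mathbf u$ orthogonal to $\mathbf w_j$ and to no other $\mathbf w_k$, all other terms are differentiable, so $A_j=0$. Hence $n_j\ge2$, and $g_j(t)=\mp\sum_ia_{ji}b_{ji}$ for $t$ near $\pm\infty$. If $n_j=2$, then $g_j$ has only one non-constant piece and is monotone. ∎

For a point $\mathbf z$ and a linear subspace $\mathcal E$, define
$$\mu(\mathbf z,\mathcal E)=c+\sum_{j:\ \mathbf w_j\perp\mathcal E}g_j(\mathbf w_j\cdot\mathbf z).$$

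**Lemma 2.** *If $\mathcal E\ne\{\mathbf 0\}$, then $|\mu(\mathbf z,\mathcal E)|\le\varepsilon$ for every $\mathbf z$.*

*Proof.* Choose a non-zero $\mathbf u\in\mathcal E$ that is orthogonal only to those $\mathbf w_j$ with $\mathbf w_j\perp\mathcal E$. Their terms are constant on the line $\mathbf z+\mathbb R\mathbf u$. Every other term has opposite limits at the two ends of the line. So $\mu(\mathbf z,\mathcal E)$ is the average of the two limits of $f$. ∎

We now lower the dimension of $\mathcal E$ one step at a time. At the point of interest, each step collects the terms that contribute most per neuron. At a second point, which we are free to move, the same terms are made as harmless as possible. By Lemma 2, the gap between the two sums cannot exceed $2\varepsilon$.

**Proposition 1.** *We have $\|f\|_\infty\le M(N,s-1)\,\varepsilon$.*

*Proof.* Let $r=s-1$ and fix $\mathbf x_0$. Since $M\ge1$ and we may replace $f$ by $-f$, we can assume $f(\mathbf x_0)>\varepsilon$. Put $\delta_j=g_j(\mathbf w_j\cdot\mathbf x_0)$.

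*Step 1: the subspaces.* We construct $\mathbb R^s=\mathcal E_0\supset\dots\supset\mathcal E_r$ with $\dim\mathcal E_i=s-i$. Given $\mathcal E_i$, let
$$\mathcal J_i=\{j:\mathbf w_j\not\perp\mathcal E_i\},\qquad T_i=\sum_{j\in\mathcal J_i}\delta_j,\qquad N_i=\sum_{j\in\mathcal J_i}n_j .$$
By Lemma 2, $T_i=f(\mathbf x_0)-\mu(\mathbf x_0,\mathcal E_i)>0$. Thus $\mathcal J_i$ is non-empty and $\rho_i=T_i/N_i$ is positive.

For $i<r$, divide $\mathcal J_i$ into groups according to the hyperplane $\mathcal E_i\cap\mathbf w_j^\perp$ of $\mathcal E_i$. Let $\mathcal B_i$ be a group that maximizes the ratio $t_i/\nu_i$, where
$$t_i=\sum_{j\in\mathcal B_i}\delta_j,\qquad\nu_i=\sum_{j\in\mathcal B_i}n_j\ge2 ,$$
and let $\mathcal E_{i+1}$ be its hyperplane. Then $\mathcal J_{i+1}=\mathcal J_i\setminus\mathcal B_i$. The number $\rho_i$ is a weighted average of the ratios of the groups, so $t_i\ge\rho_i\nu_i$ and $\rho_{i+1}\le\rho_i$. With $\rho=\rho_r>0$ we obtain
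$$t_i\ge\rho\,\nu_i\quad(0\le i<r),\qquad\quad\mu(\mathbf x_0,\mathcal E_r)=c+\sum_{i<r}t_i .\tag{1}$$

*Step 2: the second point.* Start from $\mathbf z_0=\mathbf x_0$, so that $\mu(\mathbf z_0,\mathcal E_0)=c$. Given $\mathbf z_i$, choose $\mathbf v\in\mathcal E_i\setminus\mathcal E_{i+1}$. We have $\mathbf w_j\cdot\mathbf v=0$ for $j\notin\mathcal J_i$, and therefore
$$\mu(\mathbf z_i+\tau\mathbf v,\mathcal E_{i+1})=\mu(\mathbf z_i,\mathcal E_i)+\sum_{j\in\mathcal B_i}g_j(\mathbf w_j\cdot\mathbf z_i+\tau\,\mathbf w_j\cdot\mathbf v).$$
Since $\mathbf w_j\cdot\mathbf v\neq0$ for $j\in\mathcal B_i$, the last sum takes opposite constant values for $\tau$ near $+\infty$ and near $-\infty$. Choose $\tau$ at an end where this value is non-positive, and set $\mathbf z_{i+1}=\mathbf z_i+\tau\mathbf v$.

If $\nu_i=2$, then $\mathcal B_i=\{j\}$ with $g_j$ monotone, and the chosen value is $-\|g_j\|_\infty\le-t_i$. Consequently,
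$$\mu(\mathbf z_r,\mathcal E_r)\le c-\sum_{i:\ \nu_i=2}t_i .\tag{2}$$

*Step 3: counting.* Let $a$ be the number of steps with $\nu_i=2$. The other $b=r-a$ steps have $\nu_i\ge3$. As $\mathcal E_r$ is a line, Lemma 2 together with (1) and (2) gives
$$2\varepsilon\ \ge\ \mu(\mathbf x_0,\mathcal E_r)-\mu(\mathbf z_r,\mathcal E_r)\ \ge\ \rho\,(4a+3b).$$
We also have $0<N_r\le N-2a-3b$. Hence
$$f(\mathbf x_0)=\mu(\mathbf x_0,\mathcal E_r)+\rho N_r\le\varepsilon+2\varepsilon\,\frac{N-2a-3b}{4a+3b}=\varepsilon\,\frac{2N-3b}{4r-b}.$$
The last fraction is monotone in $b\in[0,r]$. Its values at the endpoints are $N/(2r)$ and $2N/(3r)-1$. ∎

> **Theorem 1** (Maximum principle at infinity). *Let $2\le s\le D$. Every shallow ReLU classifier on $\mathbb R^D$ with $N$ neurons satisfies*
> $$\|\Lambda\|_\infty\le M(N,s-1)\,L_s(\Lambda).$$

*Proof.* We may assume $L_s(\Lambda)<\infty$. Fix an input $\mathbf x_0$, two classes $c,c'$ and any $s$ features. Freeze the other features at their values in $\mathbf x_0$. Then $f_c-f_{c'}$ becomes a shallow network on $\mathbb R^s$ with at most $N$ neurons, whose far-away level is at most $L_s(\Lambda)$. Proposition 1 bounds its value at $\mathbf x_0$. ∎

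The proof shows that the $s$ features may be chosen in advance. The condition $s\ge2$ is necessary. The hat function
$$h(t)=\phi(t+1)-2\phi(t)+\phi(t-1)=\phi(1-|t|)$$
uses three neurons, and the logit $h(x_1+\dots+x_D)$ tends to zero along every $1$-ray. A classifier can thus pass every single-feature scaling test while keeping all of its confidence along a $2$-ray.

As an aside, Ulmer and Cinà ask whether their analysis extends to the GELU (Hendrycks and Gimpel, 2016), which has the same asymptotes as the ReLU. The maximum principle does extend, but the constant for wide networks grows by about one half. The proof is in Appendix A.1.

**Proposition 2.** *For shallow GELU classifiers, Theorem 1 holds with the constant $\max\{1,\ N/(s-1)-1\}$. This constant is attained for every even $N$.*

## 5 Leakage of Aggregated Predictions

We turn to ensembles. The members may now have any depth, and all layers after the first may have any width. We assume only that the first layer of member $k$ has a weight matrix $\mathbf W_k\in\mathbb R^{n\times D}$ with $1\le n<D$. For each class $c$ we can then write
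$$F(\mathbf x):=\bar p(\mathbf x)_c-\frac1C=\sum_{k=1}^KG_k(\mathbf W_k\mathbf x)$$
with bounded continuous functions $G_k$. Every member is constant in some directions, but once $Kn\ge D$ the members need not share one.

In this section let $\varepsilon=L_D(\Delta)$. The first lemma, proved in Appendix A.2, says that rays detect everything that happens far away.

**Lemma 3.** *Every finite ensemble of ReLU classifiers satisfies $\limsup_{\|\mathbf x\|\to\infty}\Delta(\mathbf x)=\varepsilon$.*

The next lemma is the finite-difference argument of Lu (2021) and van Nuland (2024), applied to groups of members.

**Lemma 4** (Arbitrary first layers). *Let $q=\big\lceil K/\lfloor(D-1)/n\rfloor\big\rceil$. Then $\|F\|_\infty\le(2^q-1)\,\varepsilon$.*

*Proof.* Divide the members into $q$ groups of size at most $\lfloor(D-1)/n\rfloor$. The matrices in group $i$ annihilate a common unit vector $\mathbf v_i$, so a difference with step $t^i\mathbf v_i$ removes the terms of this group. Taking all $q$ differences gives
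$$\sum_{\mathcal I\subseteq\{1,\dots,q\}}(-1)^{|\mathcal I|}\,F\Big(\mathbf x+\sum_{i\in\mathcal I}t^i\mathbf v_i\Big)=0 .$$
As $t\to\infty$, the $2^q-1$ arguments with $\mathcal I\ne\emptyset$ tend to infinity, and Lemma 3 applies. ∎

The exponential constant requires the members to look at overlapping parts of the input. Suppose $n\le D/2$ and put $\kappa=\lfloor D/n\rfloor-1$. We call the first layers *independent* if any $\kappa+1$ of the matrices, stacked together, have linearly independent rows. This holds for almost all $(\mathbf W_1,\dots,\mathbf W_K)$.

**Lemma 5** (Independent first layers). *If $K>\kappa$ and the first layers are independent, then $\|F\|_\infty\le(2K/\kappa-1)\,\varepsilon$.*

*Proof.* Let $a$ and $b$ be the lower and upper limits of $F$ at infinity. By Lemma 3, both lie in $[-\varepsilon,\varepsilon]$. Fix $\mathbf x,\mathbf x'$ and a set $\mathcal S$ of $\kappa$ members. Let $\mathbf u$ be a standard Gaussian vector in the non-zero subspace $\bigcap_{k\in\mathcal S}\ker\mathbf W_k$.

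For $j\notin\mathcal S$, independence implies that $\mathbf W_j\mathbf u$ is a non-degenerate Gaussian vector in $\mathbb R^n$. The total variation distance between the laws of $\mathbf W_j(\mathbf x+t\mathbf u)$ and $\mathbf W_j(\mathbf x'+t\mathbf u)$ therefore tends to zero as $t\to\infty$. Since $G_j$ is bounded,
$$\sum_{k\in\mathcal S}\big(G_k(\mathbf W_k\mathbf x)-G_k(\mathbf W_k\mathbf x')\big)=\lim_{t\to\infty}\mathbb E\big[F(\mathbf x+t\mathbf u)-F(\mathbf x'+t\mathbf u)\big]\le b-a ,$$
where the inequality is Fatou's lemma. Averaging over $\mathcal S$ gives $F(\mathbf x)-F(\mathbf x')\le\frac K\kappa(b-a)$. Letting $F(\mathbf x')\to a$, we find
$$F(\mathbf x)\le\frac K\kappa\,b-\Big(\frac K\kappa-1\Big)a\le\Big(\frac{2K}\kappa-1\Big)\varepsilon .$$
The same argument applies to $-F$. ∎

> **Theorem 2** (Leakage of ensembles). *Consider $K$ ReLU classifiers of any depth whose first layers have $n<D$ neurons.*
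>
> 1. *For all weights, $\|\Delta\|_\infty\le(2^q-1)\,L_D(\Delta)$, where $q=\lceil K/\lfloor(D-1)/n\rfloor\rceil\le K$.*
> 2. *If $n\le D/2$, $K>\kappa=\lfloor D/n\rfloor-1$ and the first layers are independent, then $\|\Delta\|_\infty\le(2K/\kappa-1)\,L_D(\Delta)$, whatever the remaining weights.*

*Proof.* Apply Lemmas 4 and 5 to each class. ∎

For instance, take ten binary classifiers with 600 features and independent first layers of 100 neurons. If the ensemble is 99% confident at a single input, then it tends to more than 66% confidence along some ray.

## 6 Extremal Networks

### 6.1 Shallow Classifiers

We place the weights on the moment curve, $\mathbf w_j=(1,j,\dots,j^{D-1})$ for $j=1,\dots,m$. We use the classical fact that $\det(\tau_i^{e_l})_{i,l}>0$ whenever $0<\tau_1<\dots<\tau_s$ and $e_1<\dots<e_s$ (Karlin, 1968). The following lemma is a standard consequence.

**Lemma 6.** *Let $\mathbf u\ne\mathbf 0$ have at most $s\le D$ non-zero entries. Then $\mathbf w_j\cdot\mathbf u=0$ for at most $s-1$ indices. Moreover, every sequence $\sigma_j\in\{\pm1\}$ with $\sigma_j\,\mathbf w_j\cdot\mathbf u\ge0$ changes sign at most $s-1$ times.*

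*Proof.* Restrict all vectors to $s$ coordinates that contain the support of $\mathbf u$. Any $s$ of the $\mathbf w_j$ then form a basis, which gives the first claim.

If there were $s$ sign changes, $\sigma$ would alternate on some indices $j_0<\dots<j_s$. By Cramer's rule, $\sum_i(-1)^i\gamma_i\mathbf w_{j_i}=\mathbf 0$ with positive determinants $\gamma_i$. After taking the product with $\mathbf u$, the terms are all non-negative or all non-positive, so they all vanish. This contradicts the first claim. ∎

**Proposition 3.** *Let $2\le s\le D$ and $r=s-1$. Equality holds in Theorem 1, for a classifier with $L_s(\Lambda)=1$, in each of the following cases:*

1. *$N\le2r$;*
2. *$2r\le N\le6r$ and $N\equiv2r\pmod4$;*
3. *$N\ge6r$ and $3\mid N$.*

*For all other $N$, the best constant is within $3/(2r)$ of $M(N,r)$.*

*Proof.* We give the first class a logit $f$ and all other classes the logit zero, so that $\Lambda=|f|$. By Theorem 1 it suffices to achieve $f(\mathbf 0)=M(N,r)$ and $L_s(f)\le1$. In the first case, take $f=1$.

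In the second case let $m=N/2$, so that $m\equiv r\pmod2$. With the ramp $g(t)=\phi(t+2)-\phi(t)-1$, put
$$f(\mathbf x)=\frac1r\sum_{j=1}^mg\big((-1)^j\,\mathbf w_j\cdot\mathbf x\big).$$
Then $f(\mathbf 0)=N/(2r)$. Along an $s$-ray with direction $\mathbf u$, the $j$-th term tends to $(-1)^j\operatorname{sign}(\mathbf w_j\cdot\mathbf u)$ if $\mathbf w_j\cdot\mathbf u\ne0$, and otherwise it is a constant in $[-1,1]$. The absolute value of the sum is largest when these constants are $\pm1$. It is therefore at most $|\sum_j(-1)^j\sigma_j|$ for some $\sigma$ as in Lemma 6.

Such a sequence has at most $r+1$ constant runs, and each run contributes $0$ or $\pm1$ to the alternating sum. The total has the parity of $m$, hence of $r$, so its absolute value is at most $r$. Thus $L_s(f)\le1$.

In the third case let $m=N/3$, and use the hat function $h$ to put
$$f(\mathbf x)=-1+\frac2r\sum_{j=1}^mh(\mathbf w_j\cdot\mathbf x).$$
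Then $f(\mathbf 0)=2N/(3r)-1$. By Lemma 6, at most $r$ hats have a non-zero limit along an $s$-ray, so all limits lie in $[-1,1]$.

For the remaining $N$, leave at most three neurons unused in the second range, or at most two in the third. This loses at most $3/(2r)$. ∎

### 6.2 Ensembles

**Proposition 4.** *For $C=2$, the first constant in Theorem 2 is optimal whenever $K\ge2$ divides $D$ and $n=D-D/K$, in which case it equals $2^K-1$. The second constant is optimal whenever $n$ divides $D$.*

In the first example each member ignores one block of features, and the members cancel one another by inclusion and exclusion. In the second, each member computes a bump in its own $n$ coordinates. Appendix A.3 gives the details.

The hypothesis $n<D$ cannot be dropped. Let $f$ be any shallow logit and $\psi(\mathbf x)=\sum_d\phi(|x_d|-R)$, which takes $2D$ neurons for $R>0$. For large $\lambda$, the logits $f+\lambda\psi$ and $f-\lambda\psi$ tend to $+\infty$ and $-\infty$ along every ray. This binary ensemble of two members agrees with $f$ on $[-R,R]^D$ and has $L_D(\Delta)=0$.

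### 6.3 Two Hidden Layers

It is well known that a second hidden layer allows compactly supported logits, so Theorem 1 does not hold for all deep networks. The next result locates the transition exactly. Removing one neuron from the first layer raises the required size of the second from $1$ to $2^D$.

**Proposition 5.** *Let $n_1,n_2\ge1$. There is a ReLU classifier with hidden layers of widths $n_1$ and $n_2$ that satisfies $L_D(\Lambda)=0$ and $\Lambda\not\equiv0$ if and only if*
$$n_1\ge D+1,\qquad\text{or}\qquad n_1=D\ \text{ and }\ n_2\ge2^D .$$

When $n_1=D$, the first layer collapses the complement of an orthant onto its boundary. The second layer must then vanish on all $D$ facets, and each facet doubles the number of neurons. The full proof is in Appendix A.4.

## 7 Discussion

The claim that ReLU classifiers generalize their confidence to unseen data can be made into an inequality that holds for all weights. For shallow networks, the log-odds at infinity can be reduced only in inverse proportion to the width, and the required width grows in proportion to the number of features. For ensembles with narrow independent first layers, the total number of first-layer neurons plays the same role. Our results also bear on evaluation: scaling single features can miss the effect entirely, whereas for a shallow network any two features reveal it.

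The results have limits. For generic shallow networks the far-away level is infinite, so Theorem 1 is informative precisely where the overconfidence results of Hein et al. and of Ulmer and Cinà give no information. Our bounds concern the worst ray, and the directions of such rays may form a null set. We do not bound the distance at which the limit is approached, and we do not claim that training finds the extremal networks.

Two questions remain open. The first is whether Theorem 1 holds, with nearly the same constant, on a shell $R\le\|\mathbf x-\mathbf x_0\|\le\gamma R$ whose ratio $\gamma$ is independent of the weights. The second is whether the exponential constant in Theorem 2 is needed when $n$ is a small fraction of $D$.

## References

H.-P. Beise, S. Dias Da Cruz and U. Schröder. On decision regions of narrow deep neural networks. *Neural Networks*, 140, 2021.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

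D. Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

M. Hein, M. Andriushchenko and J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*, 2019.

D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.

J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

A. Kristiadi, M. Hein and P. Hennig. Being Bayesian, even just a bit, fixes overconfidence in ReLU networks. *ICML*, 2020.

A. Kristiadi, M. Hein and P. Hennig. An infinite-feature extension for Bayesian ReLU nets that fixes their asymptotic overconfidence. *NeurIPS*, 2021.

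Z. Lu. A note on the representation power of GHHs. arXiv:2101.11286, 2021.

J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

A. Meinke and M. Hein. Towards neural networks that provably know when they don't know. *ICLR*, 2020.

D. Ulmer and G. Cinà. Know your limits: Uncertainty estimation with ReLU classifiers fails at reliable OOD detection. *UAI*, 2021. arXiv:2012.05329.

T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks*, 173, 2024. arXiv:2308.03812.

M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. *Neural Networks*, 145, 2022. arXiv:1910.09293.

## A Additional Proofs

### A.1 Proof of Proposition 2

Let $\Phi$ be the standard normal distribution function. Then
$$\mathrm{GELU}(t)=t\,\Phi(t)=\frac t2+\frac{|t|}2-|t|\,\Phi(-|t|),$$
and the last term vanishes at $\pm\infty$. In particular, limits along rays exist. As in Theorem 1, it suffices to treat a scalar network on $\mathbb R^s$ with $\varepsilon=L_s(f)<\infty$.

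Group the non-constant terms by direction, and let $n_j$ now be the number of neurons in group $j$. The slope argument of Lemma 1 shows that the linear parts cancel, and that the slopes of the absolute values cancel within each group. Hence $n_j\ge2$, and $f=c+\sum_jg_j(\mathbf w_j\cdot\mathbf x)$, where each $g_j$ has opposite finite limits at $\pm\infty$. This is all that Lemma 2 and Step 1 of Proposition 1 use.

Suppose $f(\mathbf x_0)>\varepsilon$ and put $r=s-1$. Since $c=\mu(\mathbf x_0,\mathcal E_0)\ge-\varepsilon$, equation (1) gives $2\varepsilon\ge2r\rho$. Using $0<N_r\le N-2r$, we obtain
$$f(\mathbf x_0)\le\varepsilon+\rho\,(N-2r)\le(N/r-1)\,\varepsilon .$$

For sharpness, note that $\frac12\mathrm{GELU}(2t)-\mathrm{GELU}(t)=t\,(\Phi(2t)-\Phi(t))$ is non-negative, is not identically zero, and vanishes at $\pm\infty$. Shift and rescale it so that it takes its maximum $1$ at $0$. Using it in place of $h$ in Proposition 3, with $m=N/2$, gives $f(\mathbf 0)=N/r-1$ and $L_s(f)\le1$. A constant logit attains the value $1$. ∎

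### A.2 Proof of Lemma 3

The upper limit is clearly at least $\varepsilon$. Conversely, take $\|\mathbf x_i\|\to\infty$ such that $\Delta(\mathbf x_i)$ tends to the upper limit $\ell$. After passing to a subsequence, all $\mathbf x_i$ lie in one closed polytope $Q$ on which every member is affine. We may also assume that every difference $\lambda$ of two logits of a member has a limit $\lambda^*\in[-\infty,\infty]$ along the sequence.

For $\eta>0$, let $Q_\eta$ consist of the points of $Q$ at which
- $|\lambda-\lambda^*|\le\eta$ whenever $\lambda^*$ is finite, and
- $\pm\lambda\ge1/\eta$ whenever $\lambda^*=\pm\infty$.

This polyhedron contains $\mathbf x_i$ for all large $i$. It is therefore unbounded and contains a ray. Each probability $p^{(k)}_c=1/\sum_{c'}\exp(f^{(k)}_{c'}-f^{(k)}_c)$ is a continuous function of the logit differences on the extended real line. Hence $\sup_{Q_\eta}|\Delta-\ell|\to0$ as $\eta\to0$, which gives $\varepsilon\ge\ell$. ∎

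### A.3 Proof of Proposition 4

Let $\beta(\mathbf y)=\phi(1-\|\mathbf y\|_1)$. We have $\beta(\mathbf y)=\beta(\phi(\mathbf y+\mathbf 1)-\mathbf 1)$, so a ReLU network can compute $\beta$ with one first-layer neuron per coordinate of $\mathbf y$. Below, $p^{(k)}$ and $\bar p$ denote probabilities of the first class.

*Arbitrary first layers.* Here $n\ge D/2$, so $q=K$. Divide the features into $K$ equal blocks, and let $\beta_i$ be $\beta$ applied to block $i$. Put
$$P=2^K\prod_{i=1}^K\beta_i-\prod_{i=1}^K(2\beta_i-1).$$
At the origin $P=2^K-1$. Outside a bounded set some $\beta_i$ vanishes, so $|P|\le1$ there.

The monomial $\prod_i\beta_i$ cancels in $P$. Hence $P=\sum_kP_k$, where $P_k$ is a polynomial in the $\beta_i$ with $i\ne k$. Member $k$ computes these $\beta_i$ with $n$ first-layer neurons. For small $\eta>0$, uniform approximation on $[0,1]^{K-1}$ by further ReLU layers gives $|p^{(k)}-\frac12-\eta P_k|\le\eta^2$ everywhere. Then
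$$\frac{\|\Delta\|_\infty}{L_D(\Delta)}\ge\frac{2^K-1-K\eta}{1+K\eta},$$
which tends to $2^K-1$ as $\eta\to0$.

*Independent first layers.* Here $D=(\kappa+1)n$. Take any independent matrices $\mathbf W_k$ and a small $\eta>0$. Give member $k$ the logit $a+(b-a)\,\beta(\mathbf W_k\mathbf x)$, where $a$ and $b$ are the logits of the probabilities $\frac12-\eta$ and $\frac12-\eta+2K\eta/\kappa$. Then $\Delta(\mathbf 0)=(2K/\kappa-1)\eta$.

Any $\kappa+1$ of the matrices stack to an invertible matrix. Outside a bounded set, at most $\kappa$ of the bumps are therefore non-zero, and $\bar p-\frac12\in[-\eta,\eta]$. Thus $L_D(\Delta)\le\eta$. ∎

### A.4 Proof of Proposition 5

By taking differences of logits, it suffices to decide when there is a non-zero scalar network $f$ with $L_D(f)=0$. This condition is equivalent to compact support. Indeed, every point of an unbounded polytope starts a ray inside that polytope, and an affine function of $t$ that tends to zero is zero.

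If $n_1\ge D+1$, we can take $f(\mathbf x)=\phi\big(1-\sum_d\phi(x_d)-\phi(-\sum_dx_d)\big)$. If the first weight matrix has rank less than $D$, then $f$ is constant along a family of parallel lines that covers $\mathbb R^D$, so compact support forces $f=0$.

It remains to treat $n_1=D$ with an invertible matrix. After an affine change of variables, $f(\mathbf x)=G(\phi(\mathbf x))$, where $G$ is a shallow network with $n_2$ neurons on the orthant $\mathcal O=[0,\infty)^D$. Every boundary point of $\mathcal O$ has an unbounded preimage under $\phi$. Hence $f$ has compact support exactly when $G$ vanishes on $\partial\mathcal O$ and outside a bounded subset of $\mathcal O$.

*Necessity.* Suppose that $G$ has these properties and is not zero on $\mathcal O$. On $\mathcal O$, write $G$ as an affine function plus at most $n_2$ non-zero multiples of neurons, whose hyperplanes are distinct and meet the interior of $\mathcal O$. Let $H$ be one of these hyperplanes. The function $G$ is non-differentiable on a dense subset of $H\cap\operatorname{int}\mathcal O$, so this set is bounded. The normal of $H$ is therefore orthogonal to no non-zero $\mathbf u\ge\mathbf 0$. It follows that $H=\{\mathbf y:\mathbf w\cdot\mathbf y=1\}$, where all entries of $\mathbf w$ are positive. Using $\phi(t)=t+\phi(-t)$, we obtain
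$$G(\mathbf y)=A(\mathbf y)+\sum_{\mathbf w\in\mathcal W}a_{\mathbf w}\,\phi(1-\mathbf w\cdot\mathbf y),\qquad a_{\mathbf w}\neq0,\quad|\mathcal W|\le n_2 ,$$
with $A$ affine. Both $G$ and the sum vanish far out in $\mathcal O$, so $A=0$ and $\mathcal W\ne\emptyset$.

On an orthant, the functions $\phi(1-\mathbf w\cdot\mathbf y)$ with distinct positive $\mathbf w$ are linearly independent, because they bend along different hyperplanes that meet the interior. We apply this on the facet $y_d=0$, where $G$ vanishes. It shows that for each $\mathbf w\in\mathcal W$ and each $d$, another element of $\mathcal W$ differs from $\mathbf w$ only in coordinate $d$.

Such a set has at least $2^D$ elements, by the doubling argument familiar from null designs (Frankl and Pach, 1983). Splitting it according to the last coordinate gives at least two non-empty slices. Each slice has the same property in the first $D-1$ coordinates, and induction gives $n_2\ge2^D$.

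*Sufficiency.* Take $A=0$, $\mathcal W=\{1,2\}^D$ and $a_{\mathbf w}=(-1)^{w_1+\dots+w_D}$. The terms cancel in pairs on each facet, and they all vanish when $\sum_dy_d\ge1$. By linear independence, $G$ is not zero on $\mathcal O$. ∎
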